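\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bA}{\bm{A}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cycles}{cycles}

\title{Learning sparse mixtures of noisy rankings:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, O'Donnell and Servedio showed that a mixture of $k$ rankings of $n$ items can be learned in time $n^{O(\log k)}$ under symmetric, heat kernel or Cayley-Mallows noise, subject to conditions on the noise parameter. We give a short, self-contained proof for all three models. A greedy procedure based on the union bound replaces their linear programs and support search, and direct eigenvalue estimates replace their use of representation theory. The proof also removes their assumption that no mixing weight is small.
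\end{abstract}

\section{Introduction}

Suppose that each member of a population holds a perturbed copy of one of $k$ rankings of $n$ items. By polling random members, we would like to find these rankings and the share of the population behind each. Formally, there is an unknown distribution $f$ on the symmetric group $\Sym_n$ with $|\supp(f)|\le k$, and a known noise distribution $\mathcal K$ on $\Sym_n$. A sample is the composition $\bpi\bsigma$ of independent draws $\bpi\sim\mathcal K$ and $\bsigma\sim f$, and its law is written $\mathcal K*f$. The learner must approximate $f$ in total variation distance.

The main result of De, O'Donnell and Servedio~\cite{DOS18} is that quasipolynomial time suffices for three kinds of noise. We reprove it using only Hoeffding's inequality and basic linear algebra.

\subsection{The three noise models}

For $A\subseteq[n]$, let $\Sym_A$ be the group of permutations that fix every item outside $A$.

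\medskip\noindent
(A.) \textbf{Symmetric noise.} The parameter is a probability vector $\overline p=(p_0,\dots,p_n)$. To draw from $\mathcal S_{\overline p}$, pick a size $j$ with probability $p_j$, then a uniform set $\bA\subseteq[n]$ of that size, then a uniform element of $\Sym_{\bA}$.

\medskip\noindent
(B.) \textbf{Heat kernel noise.} For $t>0$, a draw from $\mathcal H_t$ is a product of $\mathrm{Poisson}(t)$ many independent uniform transpositions. (The lazy walk in~\cite[Section~5]{DOS18} gives the same family, with $t$ scaled by $1-1/n$.)

\medskip\noindent
(C.) \textbf{Cayley-Mallows (Ewens) noise.} For $\theta>0$, the weight $\mathcal M_\theta(\pi)$ is proportional to $e^{-\theta d(\pi)}$, where $d(\pi)=n-\cycles(\pi)$ is the Cayley distance from $\pi$ to the identity. Equivalently, it is proportional to $q^{\cycles(\pi)}$, where $q:=e^\theta$.

\subsection{Our results}\label{sec:results}

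Throughout, $n,k\ge2$, logarithms are in base two, and
\[
\ell:=\lfloor\log k\rfloor+1,\qquad\text{so that } k<2^\ell .
\]
We say that an algorithm \emph{learns $k$-sparse mixtures under $\mathcal K$} if the following holds for every distribution $f$ on $\Sym_n$ with $|\supp(f)|\le k$. Given $k$, the noise parameter, $\eps,\delta\in(0,1)$ and samples from $\mathcal K*f$, it outputs with probability at least $1-\delta$ a distribution within total variation distance $\eps$ of $f$.

\begin{theorem}[Symmetric noise]\label{thm:sym}
If $\sum_{j=0}^{n-\ell}p_j\ge n^{-O(\log k)}$, then $k$-sparse mixtures can be learned under $\mathcal S_{\overline p}$ in time $\poly(n^{\log k},1/\eps,\log(1/\delta))$.
\end{theorem}

\begin{theorem}[Heat kernel noise]\label{thm:heat}
If $t=O(n\log n)$, then $k$-sparse mixtures can be learned under $\mathcal H_t$ in time $\poly(n^{\log k},1/\eps,\log(1/\delta))$.
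\end{theorem}

The third result depends on $\dist(\theta,m):=\min_{j\in\{1,\dots,m\}}|e^\theta-j|$.

\begin{theorem}[Cayley-Mallows noise]\label{thm:mallows}
If $\eta:=\min\{1,\dist(\theta,\ell)\}$ is positive, then $k$-sparse mixtures can be learned under $\mathcal M_\theta$ in time $\poly(n^{\log k},1/\eps,\log(1/\delta),\eta^{-\sqrt{\log k}})$.
\end{theorem}

These are the three algorithmic theorems of~\cite{DOS18}, with two differences. First, that paper assumes that every nonzero value of $f$ exceeds $\eps$, and we do not.

Second, its conditions on $\overline p$ and $\theta$ have an unrounded $\log k$ where we have $\ell$ (its reduction in fact calls for marginals of order $2\log k$). Appendix~\ref{app:round} shows that nothing is lost even if this $\log k$ is read literally. The literal form of Theorem~\ref{thm:sym} coincides with ours unless $k$ is a power of two, and is false in that case. The literal form of Theorem~\ref{thm:mallows} is false for $k=3$, and we prove it for every other $k$.

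\subsection{Relation to prior work}

\noindent\textbf{Mixtures of rankings.}
The only earlier proof of these theorems that we know is that of~\cite{DOS18}. We keep its plan, which is to estimate marginals of $f$ by inverting a noise matrix and then to recover $f$ from them. The inversion step, Theorem~\ref{thm:marginals} below, is theirs. Mixtures of Mallows models for the Kendall distance pose a different problem, studied in~\cite{ABSV14,LM18,MW20}.

\medskip\noindent\textbf{Recovery from marginals.}
It is known that exact marginals of order $\ell$ determine a distribution with fewer than $2^\ell$ atoms; see Kahle~\cite{Kah08}. Mao and Wu~\cite[Theorem~2.6]{MW20} give an algorithm with the same threshold for exact information about groups of pairwise comparisons. Jagabathula and Shah~\cite{JS09} give a combinatorial algorithm under conditions on the support and the weights. For approximate marginals, \cite{DOS18} adapts the population recovery method of Wigderson and Yehudayoff~\cite{WY12}. It shows by an argument of Saks that sparse functions correlate with juntas, and then grows the support one coordinate at a time, solving a linear program at each step. From these works we borrow the observation that fixing a coordinate to anything other than its most common value at least halves a set of strings.

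\medskip\noindent\textbf{Eigenvalues of the noise.}
In~\cite{DOS18} the noise matrix is split into irreducible representations. The three models are then handled by the branching rule, by the character ratios of~\cite{DS81}, and by Schur function identities with the hook length formula. For the third model there is also a known route through the factorization of Jucys~\cite{Juc74} and the spectral theory of Jucys-Murphy elements~\cite{Juc74,Mur81}; see~\cite{ZJ09} and~\cite[Remark~3.21]{CSS21}. Our Lemma~\ref{lem:formula} is therefore classical. We use Jucys's factorization, which we prove, but in place of the spectral theory we produce one extremal vector in each eigenspace. The relation that this vector satisfies is a symmetric form of the Garnir relations~\cite{Jam78}.

\subsection{Our techniques}

\begin{definition}
A \emph{cell of order $s$} is a set $C=\{\sigma\in\Sym_n:\sigma(a_1)=b_1,\dots,\sigma(a_s)=b_s\}$ with $a,b\in[n]^s$, where repeated entries are allowed. For a function $r$ on $\Sym_n$ we write $r(C)=\sum_{\sigma\in C}r(\sigma)$. The numbers $f(C)$ are the \emph{marginals of order $s$} of $f$.
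\end{definition}

The main new point is to build $f$ from below. We maintain a function $g\le f$, and add mass at a permutation only when the union bound certifies that $f-g$ has that much mass there. The residual $f-g$ thus stays nonnegative. There is then no cancellation to control, and no need to decide which permutations lie in the support. These were the purposes of the junta argument and of the lower bound on the weights in~\cite{DOS18}. One pass over the cells, from high order to low, collects nearly all of the mass (Section~\ref{sec:recovery}).

To obtain the marginals we invert the transition matrix of the noise on $\ell$-tuples (Section~\ref{sec:marginals}). For the first two models this matrix is well conditioned because a given tuple has a fair chance of being left alone (Sections~\ref{sec:sym} and~\ref{sec:heat}). For the third we use the extremal vector mentioned above (Section~\ref{sec:mallows}).

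\subsection{Discussion}

Sections~\ref{sec:recovery} and~\ref{sec:marginals} apply to any noise that can be sampled, so a new model requires only one singular value bound. The paper~\cite{DOS18} also contains a sample lower bound for Cayley-Mallows noise with $e^\theta$ near an integer. That is a separate result, and we do not revisit it.

\section{Greedy recovery of sparse distributions}\label{sec:recovery}

This section reduces learning $f$ to estimating its marginals of order $\ell$.

\begin{theorem}\label{thm:recovery}
Let $f$ be a distribution on $\Sym_n$ with $|\supp(f)|<2^\ell$. Given estimates $\tilde f(C)$ with $|\tilde f(C)-f(C)|\le\gamma$ for all cells $C$ of order $\ell$, one can compute in $n^{O(\ell)}$ arithmetic operations a function $g$ with $0\le g\le f$ and $\|f-g\|_1\le(3n^2)^\ell\gamma$.
\end{theorem}

The input also covers all lower orders, since constraints may be repeated and $f(\Sym_n)=1$.

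\subsection{A union bound}

For a cell $C$, let $C_{ij}=\{\sigma\in C:\sigma(i)=j\}$, which is a cell of the next order. View permutations as strings in $[n]^n$. For any string $z\in[n]^n$ and any assignment $r$ of numbers to cells, put
\[
B_r(C,z):=r(C)-\sum_{i=1}^n\sum_{j\ne z_i}r(C_{ij}).
\]
Every member of $C$ other than $z$ lies in one of the subtracted cells. So if $r$ comes from a nonnegative function on $\Sym_n$, then
\begin{equation}\label{eq:union}
B_r(C,z)\le r(C\cap\{z\}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:recovery}}

Start with $g=0$. At every moment, write $r=f-g$ for the residual and $\tilde r(C)=\tilde f(C)-g(C)$ for our estimate of $r(C)$. In round $d=1,\dots,\ell$, visit each cell $C$ of order $\ell-d$ and do the following.
\begin{enumerate}
\item Find $z\in[n]^n$ maximizing $B_{\tilde r}(C,z)$, by letting each $z_i$ be a value $j$ that maximizes $\tilde r(C_{ij})$.
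\item Let $w=B_{\tilde r}(C,z)-n^2\gamma$. If $w>0$, add $w$ to $g(z)$.
\end{enumerate}

The definition of $B$ has at most $n^2$ terms, so $|B_{\tilde r}-B_r|\le n^2\gamma$ at all times. If $r\ge0$ before a visit, then~\eqref{eq:union} gives $w\le r(C\cap\{z\})$. An update therefore happens only when $z\in C$ and $r(z)\ge w$. Hence $r$ stays nonnegative, and it never increases. In particular $\supp(g)\subseteq S:=\supp(f)$, so each of the at most $n^{2\ell}$ visits costs $\poly(n,2^\ell)$ operations.

The error bound is the case $d=\ell$, $C=\Sym_n$ of the next claim.

\begin{claim}
Let $0\le d\le\ell$. After $d$ rounds, every cell $C$ of order $\ell-d$ with $|C\cap S|<2^d$ satisfies $r(C)\le\gamma_d:=(3n^2)^d\gamma$.
\end{claim}

\begin{proof}
For $d=0$ the cell misses $S$, so $r(C)=0$. For $d\ge1$, let $y_i$ be a most common value of $\sigma(i)$ among the $\sigma\in C\cap S$, counted without weights. If $j\ne y_i$, then $|C_{ij}\cap S|\le|C\cap S|/2<2^{d-1}$, so by induction $r(C_{ij})\le\gamma_{d-1}$ throughout round $d$. When $C$ is visited, the choice of $z$ gives
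\[
w\ \ge\ B_{\tilde r}(C,y)-n^2\gamma\ \ge\ B_r(C,y)-2n^2\gamma\ \ge\ r(C)-n^2\gamma_{d-1}-2n^2\gamma\ \ge\ r(C)-\gamma_d .
\]
The visit lowers $r(C)$ by $\max\{w,0\}$, which leaves at most $\gamma_d$.
\end{proof}

\section{Estimating marginals from noisy samples}\label{sec:marginals}

A permutation $\pi$ acts on tuples $a\in[n]^\ell$ entry by entry. Let $R(\pi)$ be the corresponding permutation matrix, of dimension $N=n^\ell$. Its $(b,a)$ entry is $1$ exactly when $\pi(a)=b$, and $R(\pi\sigma)=R(\pi)R(\sigma)$. Define
\[
F:=\E_{\bsigma\sim f}[R(\bsigma)],\qquad K:=\E_{\bpi\sim\mathcal K}[R(\bpi)].
\]
The entries of $F$ are the marginals of order $\ell$ of $f$. We call $K$ the \emph{noise matrix}. Below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{theorem}\label{thm:marginals}
Suppose that $\mathcal K$ can be sampled in time $\poly(n)$, and that all singular values of $K$ are at least a given $\beta>0$. Let $\gamma,\delta\in(0,1)$. From samples of $\mathcal K*f$, one can estimate all entries of $F$ to within $\gamma$, with probability at least $1-\delta$, in time $\poly(n^\ell,1/\beta,1/\gamma,\log(1/\delta))$.
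\end{theorem}

\begin{proof}
Independence gives $\E[R(\bpi\bsigma)]=KF$. Let $\tilde Y$ be the average of $R$ over the samples, and let $\tilde K$ be its average over our own draws from $\mathcal K$. Put $\xi=\beta\gamma/4$. By Hoeffding's inequality, $O(N^2\xi^{-2}\log(N/\delta))$ draws of each kind make all entries accurate to $\xi/N$ with probability at least $1-\delta$. In that event
\begin{equation}\label{eq:empirical}
\|\tilde K-K\|\le\xi\qquad\text{and}\qquad\|\tilde Y-KF\|\le\xi .
\end{equation}
The singular values of $\tilde K$ are then at least $\beta/2$. We output $\tilde K^{-1}\tilde Y$. Since $\|F\|\le1$,
\[
\|\tilde K^{-1}\tilde Y-F\|\le\frac2\beta\,\bigl\|(\tilde Y-KF)+(K-\tilde K)F\bigr\|\le\frac{4\xi}{\beta}=\gamma.\qedhere
\]
\end{proof}

In each of our models $\pi$ and $\pi^{-1}$ are equally likely. So $K$ is symmetric, and its singular values are the absolute values of its eigenvalues.

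\subsection{Sampling the noise}\label{sec:sampling}

The definitions of $\mathcal S_{\overline p}$ and $\mathcal H_t$ are sampling procedures. For $\mathcal M_\theta$ we use the Chinese restaurant process of Dubins and Pitman (see~\cite{Pit06}). Start from the identity. For $x=1,\dots,n$, do nothing with probability $q/(q+x-1)$, and otherwise multiply on the left by the transposition $(y\;x)$ for a uniform $y<x$. The first choice starts a new cycle at $x$, and the second inserts $x$ just before $y$ in the cycle of $y$. Each $\pi$ arises from exactly one sequence of choices, whose probability is $q^{\cycles(\pi)}/\prod_{x}(q+x-1)$. The output therefore has law $\mathcal M_\theta$.

A sampler with total variation error $\xi/4$ changes $K$ by at most $\xi/2$, and so still lets us achieve~\eqref{eq:empirical}. It is thus harmless to round real parameters and to truncate the Poisson variable.

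\section{Eigenvalues of symmetric noise}\label{sec:sym}

\begin{lemma}\label{lem:sym}
If $\kappa:=\sum_{j=0}^{n-\ell}p_j>0$, then every eigenvalue of the noise matrix of $\mathcal S_{\overline p}$ is at least $\kappa n^{-\ell}$.
\end{lemma}

Let $P_A$ be the average of $R(\pi)$ over $\pi\in\Sym_A$. It replaces a vector $v\in\R^{[n]^\ell}$ by its mean on each orbit of $\Sym_A$, so it is the orthogonal projection onto the vectors fixed by $\Sym_A$. In particular,
\begin{equation}\label{eq:avoid}
(P_Av)(a)=v(a)\qquad\text{if $A$ contains no entry of $a$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
A uniform set of size $j\le n-\ell$ avoids $\ell$ given items with probability $\binom{n-j}{\ell}/\binom n\ell\ge n^{-\ell}$. Since $K=\E[P_{\bA}]$, equation~\eqref{eq:avoid} gives
\[
\langle v,Kv\rangle=\E\bigl[\|P_{\bA}v\|^2\bigr]\ge\sum_a v(a)^2\,\Pr[\bA\text{ contains no entry of }a]\ge\kappa n^{-\ell}\|v\|^2.\qedhere
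\]
\end{proof}

\section{Eigenvalues of heat kernel noise}\label{sec:heat}

\begin{lemma}\label{lem:heat}
Every eigenvalue of the noise matrix of $\mathcal H_t$ is at least $e^{-4\ell t/n}$.
\end{lemma}

\begin{proof}
Let $T$ be the average of $R(\tau)$ over all transpositions $\tau$. This is a symmetric stochastic matrix, and $K=\sum_{m\ge0}e^{-t}\frac{t^m}{m!}T^m=e^{-t(I-T)}$. A uniform transposition moves a given item with probability $2/n$, so $1-T_{aa}\le2\ell/n$ for every tuple $a$. The absolute values in row $a$ of $I-T$ therefore sum to $2(1-T_{aa})\le4\ell/n$. Hence every eigenvalue of $I-T$ is at most $4\ell/n$.
\end{proof}

\section{Eigenvalues of Cayley-Mallows noise}\label{sec:mallows}

\begin{lemma}\label{lem:mallows}
Let $\eta=\min\{1,\dist(\theta,\ell)\}$. Every eigenvalue of the noise matrix of $\mathcal M_\theta$ has absolute value at least $(4n)^{-\ell}\eta^{\sqrt\ell}$.
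\end{lemma}

We deduce this from an exact formula. Given positive integers $\mu_1\ge\dots\ge\mu_m$ with sum $n$, write $1,\dots,n$ in reading order in left-justified rows of these lengths. The \emph{content} $c(x)$ of an item $x$ is its column number minus its row number.

\begin{lemma}\label{lem:formula}
Every eigenvalue of the noise matrix of $\mathcal M_\theta$ equals
\begin{equation}\label{eq:eigen}
\prod_{x=1}^n\frac{q+c(x)}{q+x-1}
\end{equation}
for some row lengths $\mu$ with $\mu_1\ge n-\ell$.
\end{lemma}

\begin{proof}
Let $J_x=\sum_{y<x}R((y\;x))$. The steps of the sampler in Section~\ref{sec:sampling} are independent, so
\[
K=\frac{qI+J_n}{q+n-1}\cdots\frac{qI+J_2}{q+1}\cdot\frac{qI+J_1}{q}.
\]
It is therefore enough to find, in each eigenspace $W$ of $K$, a vector $v\ne0$ with $J_xv=c(x)v$ for all $x$. Conjugation preserves the number of cycles, so each $R(\pi)$ commutes with $K$ and maps $W$ to itself.

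Call an ordered partition $(A_1,\dots,A_m)$ of $[n]$ \emph{admissible} if some nonzero $v\in W$ is fixed by all of $\Sym_{A_1},\dots,\Sym_{A_m}$. A partition into singletons is admissible. Choose an admissible partition whose sequence of sizes $\mu$ is lexicographically largest, together with its vector $v$. The sizes are nonincreasing, because the blocks can be reordered. After replacing $v$ by a suitable $R(\pi)v$, we may assume that $A_i$ is the $i$th row.

To see that $\mu_1\ge n-\ell$, pick a tuple $a$ with $v(a)\ne0$, and let $A$ consist of the items not in $a$. The vector $P_Av\in W$ is fixed by $\Sym_A$ and is nonzero by~\eqref{eq:avoid}. Thus $\mu_1\ge|A|\ge n-\ell$.

Now let $x\in A_i$ and $h<i$. The identity and the transpositions $(y\;x)$ with $y\in A_h$ represent the left cosets of $\Sym_{A_h}$ in $\Sym_{A_h\cup\{x\}}$. Since $\Sym_{A_h}$ fixes $v$,
\[
v+\sum_{y\in A_h}R((y\;x))\,v=(\mu_h+1)\,P_{A_h\cup\{x\}}\,v .
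\]
This vector lies in $W$ and is fixed by $\Sym_{A_h\cup\{x\}}$. It is also fixed by $\Sym_{A_1},\dots,\Sym_{A_{h-1}}$, which fix $v$ and commute with $\Sym_{A_h\cup\{x\}}$. If it were nonzero, then $A_1,\dots,A_{h-1},A_h\cup\{x\}$ followed by singletons would be admissible, contrary to the choice of $\mu$. So it is zero.

In other words, each row above $x$ contributes $-v$ to $J_xv$. Each $y$ to the left of $x$ in its own row contributes $R((y\;x))v=v$. Hence $J_xv=c(x)v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mallows}]
The factors of~\eqref{eq:eigen} from the first row equal $1$, and at most $\ell$ factors remain. If $q\ge n$, each is at least $\frac{q-n+1}{q+n-1}\ge\frac1{2n}$, and we are done.

If $q<n$, each denominator is at most $2n$. A numerator has absolute value at least $1/2$ unless $c(x)=-j$ for an integer $j$ with $|q-j|<1/2$, and there is at most one such $j$. Suppose that $s\ge1$ items have content $-j$. Then $j\ge1$ because $q>1$, and $j\le\ell$ because there are at most $\ell+1$ rows. So these $s$ numerators have absolute value at least $\eta$. The $s$ items lie on one diagonal, so the last of them is in column at least $s$ and row at least $s+1$. Rows $2,\dots,s+1$ then each have length at least $s$, which forces $s^2\le\ell$. The product is thus at least $(4n)^{-\ell}\eta^{\sqrt\ell}$ in absolute value.
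\end{proof}

\section{Putting the pieces together}

We prove Theorems~\ref{thm:sym}, \ref{thm:heat} and~\ref{thm:mallows} at once. Under their hypotheses, Lemmas~\ref{lem:sym}, \ref{lem:heat} and~\ref{lem:mallows} respectively allow us to apply Theorem~\ref{thm:marginals} with
\[
\frac1\beta=\frac{n^\ell}{\kappa}\le n^{O(\log k)},\qquad
\frac1\beta=e^{4\ell t/n}\le n^{O(\log k)},\qquad
\frac1\beta=(4n)^\ell\eta^{-\sqrt\ell}.
\]
Take $\gamma=\eps/(3n^2)^\ell$ and pass the estimates to Theorem~\ref{thm:recovery}. With probability at least $1-\delta$ we obtain $g$ with $0\le g\le f$ and total mass at least $1-\eps$. Put the missing mass on the identity. The resulting distribution and $f$ both dominate $g$, so their total variation distance is at most $\eps$. Since $\ell\le2\log k$, the running times are as stated. \qed

\appendix
\section{The rounding of $\log k$}\label{app:round}

The proofs above do not use this appendix. Here we settle the literal readings of~\cite{DOS18} mentioned in Section~\ref{sec:results}. Each counterexample below is a pair of uniform distributions on disjoint $k$-element sets that produce identically distributed samples. Such a pair rules out learning for small $\eps$ and $\delta$, even with a lower bound on the weights.

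\subsection{Symmetric noise}

If $k$ is not a power of two, an integer $j$ satisfies $j\le n-\log k$ exactly when $j\le n-\ell$. So the two hypotheses agree.

If $k=2^{\ell-1}$, the literal hypothesis allows $p_{n-\ell+1}=1$, and the usual parity example applies (compare~\cite[Theorem~2.6(b)]{MW20}). Take $n\ge2\ell$ and $\tau_i=(2i-1\;\;2i)$ for $i\le\ell$. Let $f_+$ and $f_-$ be uniform on the even and the odd elements of the group generated by the $\tau_i$. A set $A$ of size $n-\ell+1$ misses only $\ell-1$ items, so some $\tau_i$ lies in $\Sym_A$. Multiplication by $\tau_i$ preserves the uniform distribution on $\Sym_A$ and exchanges $f_+$ with $f_-$. Hence $\mathcal S_{\overline p}*f_+=\mathcal S_{\overline p}*f_-$.

\subsection{Cayley-Mallows noise}

Read literally, $\dist(\theta,\log k)$ is $\dist(\theta,\ell-1)$. For $k=n=3$ and $q=2$ this equals $1$, yet learning is impossible. Indeed, the even permutations have total weight $8+2+2$ and the odd ones have total weight $4+4+4$. So the uniform distributions on these two classes both produce uniform samples. This value of $k$ is the only exception.

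\begin{proposition}
For $k\ge2$ with $k\ne3$, Theorem~\ref{thm:mallows} also holds with $\eta=\min\{1,\dist(\theta,\ell-1)\}$.
\end{proposition}

\begin{proof}
If $|q-\ell|\ge1/2$, the two values of $\eta$ differ by a factor of at most $2$, and Theorem~\ref{thm:mallows} suffices. So assume $|q-\ell|<1/2$. By Theorem~\ref{thm:recovery}, it is enough to estimate $F$ to within $\gamma$ in time $\poly(n^\ell,1/\gamma,\log(1/\delta))$.

Let $\beta=(4n)^{-\ell}$. By the proof of Lemma~\ref{lem:mallows}, an eigenvalue of absolute value less than $\beta$ requires an item of content $-\ell$, and hence $\mu=(n-\ell,1,\dots,1)$. There is thus at most one such eigenvalue. Let $W$ be its eigenspace, or $W=\{0\}$ if there is none.

We first show that every nonzero $v\in W$ has more than $k$ coordinates that are at most $-\|v\|_\infty/n$. The maximality of $\mu$ in Lemma~\ref{lem:formula} gives $P_Av=0$ whenever $|A|>n-\ell$. It also gives $P_AP_{A'}v=0$ whenever $A$ and $A'$ are disjoint of sizes $n-\ell$ and $2$. Let $b$ be any tuple with $v(b)\ne0$, and let $A$ consist of the items not in $b$. By~\eqref{eq:avoid} we have $|A|=n-\ell$, so the entries of $b$ are distinct. Evaluating the two identities at $b$ shows the following.
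\begin{itemize}
\item Since $P_{A\cup\{b_i\}}v=0$, replacing $b_i$ by a suitable item of $A$ gives a tuple where $|v|\ge|v(b)|/n$.
\item Since $P_AP_{\{b_i,b_j\}}v=0$ for $i\ne j$, swapping two entries of $b$ negates the value of $v$.
\end{itemize}
Starting from a tuple that maximizes $|v|$, we get $\ell+1$ tuples with different sets of entries, each with $|v|\ge\|v\|_\infty/n$. Half of the $\ell!$ rearrangements of each have negative value. This gives $(\ell+1)!/2$ coordinates, which exceeds $k$ both when $k=2$ and when $\ell\ge3$.

Now obtain $\tilde K$ and $\tilde Y$ as in~\eqref{eq:empirical}, this time with $\xi=\beta\gamma/(4(n+1)\sqrt N)$. A column $u$ of $F$ is a probability vector with at most $k$ nonzero coordinates. Let $\tilde y$ be the corresponding column of $\tilde Y$. By linear programming, find a probability vector $u'$ with $\|\tilde Ku'-\tilde y\|_\infty\le2\xi$; the vector $u$ shows that one exists. Then $\|K(u'-u)\|\le4\sqrt N\xi$. Write $u'-u=v+v'$ with $v\in W$ and $v'\perp W$. Since $K$ is symmetric,
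\[
\|v'\|\le\frac{4\sqrt N\xi}{\beta}=\frac{\gamma}{n+1}.
\]
If $v\ne0$, some tuple $b$ has $u(b)=0$ and $v(b)\le-\|v\|_\infty/n$. As $v(b)+v'(b)=u'(b)\ge0$, we get $\|v\|_\infty\le n\|v'\|$. In every case, then, $\|u'-u\|_\infty\le(n+1)\|v'\|\le\gamma$.
\end{proof}

\end{document}
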